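# How the eigenspectrum of a population code depends on the stimulus ensemble

Claude

*Autonomous unpublished manuscript*

Stringer et al. [1] proved that a Lipschitz population code for $d$-dimensional stimuli has eigenspectrum exponent $\alpha\ge1+2/d$, and found visual cortex near this bound for ensembles of several dimensions. We determine how the exponents of a single population on different ensembles are related.

For a code of bounded support, let $\alpha_k$ be the infimum of its exponents on families of parallel $k$-dimensional slices of stimulus space, with eigenvalues pooled over each family. We show that a sequence $\alpha_1\ge\dots\ge\alpha_d$ arises from a Lipschitz code if and only if $\alpha_1\ge3$ and $(k+2)(1-1/\alpha_k)$ is non-decreasing in $k$. A Lipschitz code that attains the bound on the full ensemble attains it on every such family. For any bounded code, almost every orientation of the slices gives exponent $\alpha_k$, provided $\alpha_k<2$.

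We also prove a converse to the bound. A bounded code obeys it on all ensembles, including those of fractional dimension, exactly when it is a sum of smooth codes multiplied by arbitrary bounded gains, with the Hölder norms of every order below 1 decaying rapidly along the sum.

## 1. Comparing stimulus ensembles

An eigenspectrum belongs to a population and a stimulus ensemble together: the same cells give a different spectrum when shown different stimuli. The bound of Ref. [1] treats each ensemble separately, and runs in one direction only. This leaves two questions. Why should a population lie near the bound for artificial low-dimensional stimuli, to which it has no reason to be adapted? And if it obeys the bound on every ensemble, must it be smooth?

### 1.1 Why should two ensembles be related?

**Example 1.** Divide the unit square of stimuli into $M^2$ regions of equal area, and let a different class of cells fire in each. The full ensemble has $M^2$ equal eigenvalues. If only one stimulus coordinate is varied, the number of dimensions observed is the number of regions that a horizontal or vertical line passes through.

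Can the regions be shaped to make this number small? The lengths of a region's two shadows on the axes have product at least $M^{-2}$, so their mean is at least $1/M$. Summing over regions, an average line passes through at least $M$ of them. High dimensionality of the full ensemble is therefore visible in its slices.

This argument is the planar Loomis–Whitney inequality [2]. Real tuning curves overlap, so there are no regions to count, and the principal components change from slice to slice. We will see that a sharp form of the conclusion survives.

### 1.2 Slices and their exponents

By a *code* we mean a bounded Borel map $\boldsymbol\phi$ from $\mathbb R^d$ to a separable Hilbert space $\mathbb H$ of noise-free population responses, vanishing outside a bounded set. The code has *smoothness* $\gamma\in[0,1]$ if
$$\|\boldsymbol\phi(s)-\boldsymbol\phi(s')\|\le C|s-s'|^\gamma .$$
Thus $\gamma=1$ means Lipschitz, and $\gamma=0$ imposes no further condition. Stimuli are weighted by volume. A stimulus density $\rho$ of bounded support, with $\sqrt\rho$ Lipschitz, can be included by multiplying the responses by $\sqrt\rho$.

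A subspace $V\subseteq\mathbb R^d$ divides the stimuli into parallel *slices*. The slice through $s$ has the (uncentered) covariance operator
$$G_V(s)=\int_V\boldsymbol\phi(s+v)\otimes\boldsymbol\phi(s+v)\,dv .$$
We pool the eigenvalues of all these slices, and define their exponent $\alpha_V\in[1,\infty]$ by
$$Z_V(q)=\int_{V^\perp}\operatorname{Tr}G_V(y)^q\,dy,\qquad \frac1{\alpha_V}=\inf\{q>0:Z_V(q)<\infty\}. \tag{1}$$
For $V=\mathbb R^d$ this is the usual exponent $\alpha=\sup\{a:\lambda_n=O(n^{-a})\}$. For $V=0$ it is $\infty$. We write
$$\delta_V=1-1/\alpha_V,\qquad \alpha_k=\inf_{\dim V=k}\alpha_V,\qquad \delta_k=1-1/\alpha_k .$$

The number $\delta_V$ measures how much variance lies in small eigenvalues. Let $m_V(t)$ be the sum of the eigenvalues in $(t/2,t]$, integrated over slices. For $q\le1$, $Z_V(q)$ is finite exactly when $\sum t^{q-1}m_V(t)$ converges, the sum running over $t=2^{-j}$. It follows that
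$$\text{if }\delta_V<1,\text{ then }m_V(t)=t^{\delta_V+o(1)}\text{ along some sequence }t\to0. \tag{2}$$

We will also use
$$F_V(t)=\int_{V^\perp}\sum_n\min(\lambda_n,t)\,dy=\int_{V^\perp}\min_n\Big(nt+\sum_{i>n}\lambda_i\Big)dy, \tag{3}$$
where $\lambda_n$ are the eigenvalues of $G_V(y)$. This is the least squared error with which the slices can be approximated, when each dimension used is charged a price $t$. For $q\le 1$ we have $m_V(t)\le F_V(t)\le t^{1-q}Z_V(q)$. In particular, $F_V(t)=O(t^e)$ with $e\le1$ implies $\delta_V\ge e$.

For $0<q\le1$, the function $\operatorname{Tr}A^q$ is concave and subadditive on positive operators, and does not increase under compression [3]. Concavity gives $\alpha_W\le\alpha_V$ when $V\subseteq W$. The other two properties show that when codes with values in orthogonal subspaces are added, the resulting $Z_V(q)$ lies between the supremum and the sum of theirs.

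### 1.3 Summary of results

Theorem 1 is the central result. It shows that every code can be matched with a population of ellipsoidal receptive fields that has the same smoothness and the same exponent on the full ensemble. On every family of slices, the exponent of the original code is at most that of the ellipsoid population. One consequence is that a code on the bound for the full ensemble is on the bound for all families of slices.

Theorem 2 lists all sequences $\alpha_1,\dots,\alpha_d$ that a code of given smoothness can produce. The bound of Ref. [1] is the comparison between the two ends of a chain of inequalities.

Theorem 3 shows that, if $\alpha_k<2$, this exponent is observed in almost every orientation.

Theorem 4 shows that lying on the bound is also inherited by curved and fractal sub-ensembles that together make up the full ensemble.

Theorem 5 is the converse to the bound. Multiplicative gain is the only way a rough code can obey it on all ensembles.

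Theorem 6 gives an inequality between slices and the full ensemble that involves no limit and holds for finite experiments.

### 1.4 Relation to earlier work

Upper bounds on the eigenvalues of Hölder kernels on a single domain go back at least to Kühn [4]. Takhanov [5] relates the slowest decay over all distributions on a domain to Kolmogorov widths, and a local form of this relation is one step in Theorem 5. Schmutz et al. [6] show that the spectrum alone does not determine the number of latent variables. We do not know of previous results characterizing the exponents of a general code across ensembles. For exact ranks of spaces of polynomials, a comparable role is played by Green's restriction theorem [7].

Our tools come from several fields. Theorem 1 uses strong subadditivity of quantum entropy [8, 9], whose connection with inequalities of Loomis–Whitney type is known [10]. It also uses the Harder–Narasimhan construction [11], which resembles the use of critical subspaces in Brascamp–Lieb inequalities [12]. Theorem 3 is analogous to the projection theorems of Marstrand [13] and of Falconer and Howroyd [14]. Its proof pools linear dependencies over slices, an idea used for rank bounds in Ref. [15].

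## 2. Relating slices to the full ensemble

### 2.1 Ellipsoid codes

Given an orthonormal basis $e_1,\dots,e_l$ of a subspace $W$, write $E_i$ for the span of its first $i$ vectors. Given also weights $0\le x_1\le\dots\le x_l$, define for $V\subseteq W$
$$x(V)=\sum_i x_i\,\big[\dim(V\cap E_i)-\dim(V\cap E_{i-1})\big].$$
If $\dim V=k$, this is a sum of $k$ of the weights. It is the sum of the largest $k$ when $V\cap E_{l-k}=0$.

For $0<r<1$, the linear map that stretches each $e_i$ by $r^{-x_i}$ multiplies volume on $V$ by a factor of order $r^{-x(V)}$. To see this, choose a basis of $V$ with one vector in $E_i\setminus E_{i-1}$ for each index counted in $x(V)$, and expand its exterior product.

**Example 2.** Take $W=\mathbb R^d$, and choose numbers $a$ and $\delta$ with
$$a+\sum_i x_i=1,\qquad 2\gamma x_d\le a\le\delta\le1 .$$
We build the population in generations $j\ge1$, with $r=e^{-j^2}$. Generation $j$ uses $\lceil r^{\delta-1}\rceil$ disjoint boxes with sides $r^{x_i}$ along $e_i$. These fit in a cube of side 2, because $\delta\ge a$.

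Each box has its own class of cells, represented by a unit vector orthogonal to all the others. Its tuning curve is a fixed smooth radial bump, stretched to the ellipsoid inscribed in the box, with squared height $2^{-j}r^a$. Generation $j$ has Hölder constant $O(2^{-j/2}r^{a/2-\gamma x_d})$, so the code has smoothness $\gamma$.

Within a generation the receptive fields are disjoint. Each contributes an eigenvalue of order $2^{-j}r^{a+x(V)}$, on a set of slices of measure of order $r^{1-a-x(V)}$. More precisely, changing variables to make the ellipsoid a ball shows that generation $j$ alone has
$$Z_V(q)\asymp2^{-jq}\,r^{\,\delta-(1-q)(a+x(V))}.$$
These terms are summable if the power of $r$ is non-negative, and unbounded otherwise. The whole code therefore has
$$\delta_V=\min\Big(1,\frac{\delta}{a+x(V)}\Big), \tag{4}$$
which is read as 1 if the denominator vanishes.

### 2.2 Comparison with ellipsoid codes

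We need two tools. The first is that the relative entropy $D(A\|B)=\operatorname{Tr}A(\log A-\log B)$ is jointly convex and lower semicontinuous on positive semidefinite matrices [9]. Let $A(u,u')$ be a bounded positive semidefinite matrix depending on two independent random variables. Jensen's inequality gives
$$\mathbb E\,D(A\|\mathbb EA)\ge0,\qquad \mathbb E\,D(A\|\mathbb E_uA)\ge\mathbb E\,D(\mathbb E_{u'}A\|\mathbb EA).$$
Written out, these say
$$\mathbb E\operatorname{Tr}A(\log A-\log\mathbb EA)\ge0, \tag{5}$$
$$\mathbb E\operatorname{Tr}A(\log A+\log\mathbb EA-\log\mathbb E_uA-\log\mathbb E_{u'}A)\ge0. \tag{6}$$

The second tool extracts the axes of an ellipsoid from a function on subspaces. We give the proof, since our function need not be continuous.

**Lemma 1.** *Let $h\ge0$ be a real function on the subspaces of $W$, with $h(0)=0$ and*
$$h(V+V')+h(V\cap V')\le h(V)+h(V').$$
*Then there are an orthonormal basis and weights as above such that $x(W)=h(W)$, and $x(V)\le h(V)$ for all $V$. They can be chosen with $x_1=\inf_{V\ne0}h(V)/\dim V$.*

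*Proof.* Call this infimum $\sigma$. The function $g(V)=h(V)-\sigma\dim V$ is non-negative and satisfies the same inequality as $h$. Let $k\ge1$ be the largest dimension in which $g$ has infimum zero. If $k=\dim W$, take all weights equal to $\sigma$.

Otherwise, there is $\epsilon>0$ such that $g\ge\epsilon$ in all dimensions above $k$. Two distinct $k$-dimensional subspaces with $g<\epsilon/2$ would have a sum with $g<\epsilon$, which is impossible. So there is just one such subspace $E$, and $g(E)=0$.

Apply induction on dimension to the function $h'(V/E)=h(V)-h(E)$ on $W/E$. Since $h'\ge\sigma\dim$, its weights $x'$ are all at least $\sigma$. Take a basis of $E$ with weights $\sigma$, followed by the basis obtained for $W/E$, which we identify with the orthogonal complement of $E$. Then $x(W)=h(W)$. For any $V$,
$$h(V)\ge h(V\cap E)+h(V+E)-h(E)\ge\sigma\dim(V\cap E)+x'\big((V+E)/E\big)=x(V).$$
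The last equality holds because $(V+E)\cap E_i=(V\cap E_i)+E$ for $i\ge k$. □

**Theorem 1.** *Let $\boldsymbol\phi$ be a code of smoothness $\gamma\in[0,1]$, and let $W$ be a subspace of dimension $l\ge1$. There are an orthonormal basis of $W$, weights $0\le x_1\le\dots\le x_l$, and a number $a$, with*
$$a+\sum_ix_i=1,\qquad 2\gamma x_l\le a\le\delta_W,$$
*such that every subspace $V\subseteq W$ satisfies*
$$\big(a+x(V)\big)\,\delta_V\le\delta_W. \tag{7}$$

By (4), ellipsoid codes attain this bound for all $V$ simultaneously, except where the trivial bound $\delta_V\le1$ is stronger.

*Proof.* If $\delta_W=1$, take $a=1$ and all weights zero. Otherwise, let $t\to0$ along the sequence given by (2) for $W$. Write $L=\log(1/t)$ and $m=m_W(t)$.

On each $W$-slice, project the responses onto the eigenvectors of $G_W$ with eigenvalues in $(t/2,t]$. Call the result $\boldsymbol\psi$, and its slice covariances $\Gamma_V$. Then $\int\|\boldsymbol\psi\|^2=m$. On each $W$-slice, $\boldsymbol\psi$ spans $O(1/t)$ dimensions and obeys the same uniform and Hölder bounds as $\boldsymbol\phi$.

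For $V\subseteq W$, consider the mean of $-\log\lambda$ over the eigenvalues of the $V$-slices, weighted by variance:
$$\ell(V)=-\frac1m\int_{V^\perp}\operatorname{Tr}\Gamma_V\log\Gamma_V\,dy=-\frac1m\int_{\mathbb R^d}\big\langle\boldsymbol\psi(s),\log\Gamma_V(s)\,\boldsymbol\psi(s)\big\rangle\,ds .$$
This is finite, because the ranks and the support are bounded. We establish four of its properties. The $O(1)$ terms may depend on the subspaces, but not on $t$.

*(i) Range.* By construction $\ell(W)=L+O(1)$. Since $\boldsymbol\psi$ is bounded, $\ell(0)\ge-O(1)$.

For $V\subseteq V'$, apply (5) to $A(u)=\Gamma_V(y+u)$. Here $y\in V'^\perp$, and $u$ is uniform on a large fixed ball in a complement of $V$ in $V'$. The average $\mathbb EA$ is a constant multiple of $\Gamma_{V'}(y)$. Integrating over $y$ gives $\ell(V)\le\ell(V')+O(1)$.

*(ii) Sums and intersections.* Apply (6) to
$$A(u,u')=\Gamma_{V\cap V'}(y+u+u'),\qquad y\in(V+V')^\perp,$$
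with $u$ and $u'$ uniform on large fixed balls in complements of $V\cap V'$ in $V$ and in $V'$. The averages $\mathbb E_uA$, $\mathbb E_{u'}A$ and $\mathbb EA$ are constant multiples of $\Gamma_V$, $\Gamma_{V'}$ and $\Gamma_{V+V'}$. Integrating over $y$ and using the second expression for $\ell$ gives
$$\ell(V+V')+\ell(V\cap V')\le\ell(V)+\ell(V')+O(1).$$

*(iii) Lines.* Suppose $\gamma>0$ and $\dim V=1$. On the line through $s$, project $\boldsymbol\psi$ onto the eigenvectors of $\Gamma_V(s)$ with eigenvalue at most $\tau$. Let $b$ be the length of this projection at $s$. By the Hölder bound, its component in the direction it has at $s$ is at least $b/2$ on an interval of length $cb^{1/\gamma}$. The variance in this direction is at most $\tau$, so
$$b^2\le C\tau^\kappa,\qquad\kappa=\frac{2\gamma}{2\gamma+1}.$$
Thus, for every real $z$, the fraction of $\|\boldsymbol\psi(s)\|^2$ lying on eigenvalues with $-\log\lambda\ge z$ is at most $Ce^{-\kappa z}/\|\boldsymbol\psi(s)\|^2$. The mean of $-\log\lambda$ is therefore at most $\kappa^{-1}\log\|\boldsymbol\psi(s)\|^{-2}+O(1)$. Integrating over $s$ with weight $\|\boldsymbol\psi(s)\|^2/m$,
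$$\ell(V)\le\Big(1+\frac1{2\gamma}\Big)\ell(0)+O(1).$$

*(iv) Exponents.* Each $V$-slice lies within a single $W$-slice, so $\Gamma_V$ is a compression of $G_V$. For $0<q<1$, Jensen's inequality then gives
$$Z_V(q)\ge\int_{V^\perp}\operatorname{Tr}\Gamma_V^q\,dy\ge m\,e^{(1-q)\ell(V)}.$$

We now pass to the limit. By (i), $\ell(V)/L$ is bounded for each $V$. By Tychonoff's theorem, the functions $\ell/L$ have a cluster point $\ell^*$ in the topology of pointwise convergence. On any finite set of subspaces, $\ell^*$ is the limit of a subsequence.

Put $a=\ell^*(0)\ge0$ and $h=\ell^*-a$. By (i) and (ii), $h$ satisfies the conditions of Lemma 1, with $h(W)=1-a$. Take the basis and weights that the lemma provides. If $\gamma>0$, applying (iii) to the line through $e_l$ gives
$$x_l\le h(\mathbb Re_l)\le \frac a{2\gamma}.$$

Finally, $m=e^{-(\delta_W+o(1))L}$. So (iv) implies $(1-q)\ell^*(V)\le\delta_W$ whenever $1/\alpha_V<q<1$. Since $\ell^*(V)\ge a+x(V)$, this proves (7) when $\delta_V>0$, and (7) is trivial when $\delta_V=0$. Taking $V=0$ gives $a\le\delta_W$. □

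The first corollary removes the unknown weights from the conclusion.

**Corollary 1.1.** *Let $\boldsymbol\phi$ have smoothness $\gamma$, let $\dim W=l$, and let $0\le k<l$.*

*(a) There is a subspace $E\subseteq W$ of dimension $l-k$ such that every $k$-dimensional $V\subseteq W$ with $V\cap E=0$ satisfies*
$$(k+2\gamma)(1-1/\alpha_V)\le(l+2\gamma)(1-1/\alpha_W).$$

*(b) If $\gamma>0$, $k\ge1$ and $\alpha_W=1+2\gamma/l$, then $\alpha_V=1+2\gamma/k$ for every $k$-dimensional $V\subseteq W$.*

*Proof.* Since $2\gamma(1-a)=2\gamma\sum x_i\le la$, we have $a\ge2\gamma/(l+2\gamma)$. Take $E=E_{l-k}$. If $V\cap E=0$, then
$$a+x(V)\ge a+\frac kl(1-a)\ge\frac{k+2\gamma}{l+2\gamma},$$
which proves (a). Its case $k=0$ says that $\alpha_W\ge1+2\gamma/l$. For $\gamma=1$, this is the exponent bound of Ref. [1].

In (b), $\delta_W=2\gamma/(l+2\gamma)$. This forces $a=\delta_W$, and $x_i=1/(l+2\gamma)$ for every $i$. Then (7) gives $\alpha_V\le1+2\gamma/k$. The reverse inequality is the bound just obtained, applied to $V$. □

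The second corollary shows that the dependence $1+2/d$ on dimension can arise with no smoothness assumption.

**Corollary 1.2.** *Suppose that the normalized kernel eigenfunctions of a code on the full ensemble satisfy $\sup_s|v_n(s)|\le n^{o(1)}$. If $\alpha_V\ge3$ for $d$ linearly independent lines $V$, then $\alpha\ge1+2/d$.*

*Proof.* Take $W=\mathbb R^d$ and write $\delta=\delta_W$. We may assume $\delta<1$. In the proof of Theorem 1, $\|\boldsymbol\psi(s)\|^2$ is the sum of $\lambda_nv_n(s)^2$ over the band $(t/2,t]$, in which $n=O(1/t)$. So $\|\boldsymbol\psi(s)\|^2\le m\,t^{-o(1)}$. This gives $a\ge\delta$, and hence $a=\delta$.

One of the lines lies outside $E_{d-1}$, and for it $x(V)=x_d\ge(1-\delta)/d$. Rearranging (7) gives $\alpha_V-1\le d(\alpha-1)$. □

### 2.3 Which exponents can occur together?

**Theorem 2.** *Let $\gamma\in[0,1]$. Numbers $\alpha_1,\dots,\alpha_d\in[1,\infty]$ are the exponents of a code of smoothness $\gamma$ if and only if $\alpha_1\ge\dots\ge\alpha_d$ and*
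$$2\gamma\le(1+2\gamma)\Big(1-\frac1{\alpha_1}\Big)\le(2+2\gamma)\Big(1-\frac1{\alpha_2}\Big)\le\dots\le(d+2\gamma)\Big(1-\frac1{\alpha_d}\Big). \tag{8}$$

*Proof.* We saw in section 1.2 that enlarging $V$ cannot increase $\alpha_V$. The inequalities (8) follow from Corollary 1.1(a) by taking the infimum over $W$.

Conversely, suppose the conditions hold. For each $l=1,\dots,d$, take the ellipsoid code with $l$ weights equal to $1/(l+2\gamma)$ and the others zero, and with
$$a=\frac{2\gamma}{l+2\gamma},\qquad \delta=\delta_l .$$
The requirement $a\le\delta$ follows from (8). By (4), the least value of $\delta_V$ for this code over $k$-dimensional $V$ is
$$\min\Big(1,\ \delta_l\,\frac{l+2\gamma}{\min(k,l)+2\gamma}\Big).$$
This equals $\delta_k$ when $l=k$. It is at least $\delta_k$ when $l>k$ by (8), and when $l<k$ because the $\delta_k$ are non-increasing. The orthogonal sum of these $d$ codes therefore has the required exponents. □

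Theorem 2 can detect roughness that the bound for a single ensemble misses. The values $\alpha_1=4$ and $\alpha_4=1.55$ each exceed $1+2/k$. Together, however, they satisfy (8) only if $\gamma<0.85$.

### 2.4 Almost every orientation gives the same exponent

We defined $\alpha_k$ by optimizing over orientations. The next theorem shows that, in the range $\alpha_k<2$, a random orientation does as well. It needs no smoothness.

**Theorem 3.** *For any code and any $1\le k<d$, if $\alpha_k<2$ then $\alpha_V=\alpha_k$ for almost every $k$-dimensional subspace $V$.*

*Proof.* We compare all orientations with a single quantity. A *tree* assigns finite-dimensional subspaces $U_Q\subset\mathbb H$ to finitely many dyadic cubes $Q$, of sides $r_Q$. Write
$$U(s)=\sum_{Q\ni s}U_Q,\qquad R=\sum_Qr_Q^{d-k}\dim U_Q,$$
$$\mathcal E(t)=\inf_{\text{trees}}\Big[\int\operatorname{dist}\big(\boldsymbol\phi(s),U(s)\big)^2ds+tR\Big].$$
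The slices that meet $Q$ have measure $O(r_Q^{d-k})$. So the number of dimensions that a tree uses on a slice has integral $O(R)$, and (3) gives $F_V(t)\le C\mathcal E(t)$ for every $V$.

Let $\eta$ be the supremum of those $e\in[0,1]$ for which $\mathcal E(t)=O(t^e)$. The empty tree shows that $e=0$ qualifies. By the last inequality, $\eta\le\delta_k<1/2$.

Suppose the theorem fails. Then there are $b\in(\eta,1/2)$ and a set $\mathcal A$ of orientations, of positive measure, on which $Z_V(1-b)$ is bounded. Hence $F_V(t)\le Ct^b$ uniformly on $\mathcal A$. We will use these orientations to improve a tree.

Fix $e\in[0,\eta]$ with $\mathcal E(t)=O(t^e)$. For small $t$, put $t'=t^{1+b-e}$. Choose a tree for which the component $\boldsymbol\psi(s)$ of $\boldsymbol\phi(s)$ orthogonal to $U(s)$ satisfies
$$\|\boldsymbol\psi\|_2^2+tR\le Ct^e .$$
Then $t'R\le Ct^b$. By (3), the value of $F_V(t')$ for $\boldsymbol\psi$ exceeds that for $\boldsymbol\phi$ by at most $Ct'R$. So it is at most $Ct^b$ for $V\in\mathcal A$.

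Let $\mathscr P_V$ be the operator on $L^2(\mathbb R^d)$ that acts on each slice as the projection onto the kernel eigenfunctions of $\boldsymbol\psi$ with eigenvalue above $t'$. Its kernel on a slice is
$$p_V(s,s')=\big\langle\boldsymbol\psi(s),f(\Gamma_V(s))\boldsymbol\psi(s')\big\rangle,\qquad f(\lambda)=\lambda^{-1}1_{\lambda>t'},$$
where $\Gamma_V$ is the slice covariance of $\boldsymbol\psi$. The bound on $F_V(t')$ gives
$$\|\boldsymbol\psi-\mathscr P_V\boldsymbol\psi\|_2^2\le Ct^b,\qquad\int_{\mathbb R^d}\int_Vp_V(s,s+v)^2\,dv\,ds\le N:=Ct^b/t'. \tag{9}$$

Let $\mathscr T$ be the average of $\mathscr P_V$ over $V\in\mathcal A$. Then $\|\boldsymbol\psi-\mathscr T\boldsymbol\psi\|_2^2\le Ct^b$. We split $\mathscr T$ according to the distance $|v|$.

Fix a dyadic $r_0\in(t'/2,t']$. Since $\boldsymbol\psi$ is bounded, the Cauchy–Schwarz inequality shows that distances $|v|\le r_0$ contribute a term of squared norm at most $Cr_0^kN\le Ct^b$ to $\mathscr T\boldsymbol\psi$. The remainder consists of $O(\log(1/t))$ operators $\mathscr T_r$, one for each dyadic shell $r/2<|v|\le r$.

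By rotational symmetry, volume on $V$ averaged over all orientations has density proportional to $|v|^{k-d}$ in $\mathbb R^d$. Its average over $\mathcal A$ thus has density at most $Cr^{k-d}$ on the shell. Hence, for $g\in L^2(\mathbb R^d)$,
$$|\mathscr T_rg(s)|^2\le Cr^{k-d}\,\|g\|_2^2\ \mathbb E_{V\in\mathcal A}\int_Vp_V(s,s+v)^2dv .$$
By (9), the squared Hilbert–Schmidt norm of $\mathscr T_r$ is at most $Cr^{k-d}N$.

Now restrict $\mathscr T_r\boldsymbol\psi$ to a dyadic cube $Q$ of side $r$, and regard it as an operator from $\mathbb H$ to $L^2(Q)$, with singular values $\sigma_{Q,i}$. It is the product of $1_Q\mathscr T_r$ and the restriction of $\boldsymbol\psi$ to the concentric cube of side $3r$. The singular values of a product sum to at most the product of the Hilbert–Schmidt norms. Summing over $Q$ with the Cauchy–Schwarz inequality,
$$\sum_{Q,i}\sigma_{Q,i}\le C\,(r^{k-d}N)^{1/2}\,\|\boldsymbol\psi\|_2 .$$

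Add to $U_Q$ the singular vectors with $\sigma_{Q,i}^2>t'r^{d-k}$. The squared error in approximating $\mathscr T_r\boldsymbol\psi$, plus $t'$ times the increase in $R$, is at most
$$\sum_{Q,i}\min(\sigma_{Q,i}^2,\,t'r^{d-k})\le(t'r^{d-k})^{1/2}\sum_{Q,i}\sigma_{Q,i}\le Ct^{(b+e)/2}.$$
Doing this for every shell and using the triangle inequality, we obtain
$$\mathcal E(t')\le C\log^2(1/t)\,t^{(b+e)/2}.$$
Therefore $2\eta(1+b-e)\ge b+e$. Let $e$ increase to $\eta$, or take $e=0$ if $\eta=0$. This gives $(b-\eta)(2\eta-1)\ge0$, contradicting $\eta<b<1/2$. □

**Remark.** The threshold 2 enters through the sum of singular values. We do not know whether the theorem holds for all codes with $\alpha_k\ge2$.

### 2.5 Curved and fractal sub-ensembles

Experimental ensembles, such as a circle of gratings, need not be flat. To describe them, let $\nu$ be a random probability measure whose mean is the uniform distribution on the unit cube. Thus drawing $\nu$, and then a stimulus from $\nu$, reproduces the full ensemble. Let $G_\nu$ be the covariance under $\nu$, and define $\alpha_\nu$ and $\delta_\nu$ as in (1), using $\mathbb E\operatorname{Tr}G_\nu^q$.

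**Theorem 4.** *Let $\boldsymbol\phi$ have smoothness $\gamma>0$ and vanish outside the unit cube. Suppose that $0<k\le d$, and that there is a constant $C$ such that $\nu$ always gives mass at most $Cr^k$ to every ball of radius $r$. Then*
$$k-\frac{2\gamma}{\alpha_\nu-1}\le d-\frac{2\gamma}{\alpha-1}. \tag{10}$$
*If $\alpha=1+2\gamma/d$, and the support of $\nu$ can always be covered by $Cr^{-k}$ balls of radius $r$ for every $r\le1$, then $\alpha_\nu=1+2\gamma/k$.*

*Proof.* We may assume $\delta=1-1/\alpha<1$. Take $\boldsymbol\psi$ and $m=t^{\delta+o(1)}$ as in the proof of Theorem 1, with $W=\mathbb R^d$. Let $\bar{\boldsymbol\psi}$ be the average of $\boldsymbol\psi$ over the cubes of a grid of side $r$. We choose $r\asymp m^{1/(2\gamma)}$ so that $\|\boldsymbol\psi-\bar{\boldsymbol\psi}\|\le\sqrt m/4$ everywhere.

The measure $\nu$ gives each grid cube at most $Cr^{k-d}$ times its volume. The covariance of $\bar{\boldsymbol\psi}$ under $\nu$ is therefore at most $Cr^{k-d}\int\boldsymbol\psi\otimes\boldsymbol\psi$, and its eigenvalues are at most $\tau=Cr^{k-d}t$.

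For any code, consider $(\mathbb E\sum_n\min(\lambda_n,\tau))^{1/2}$, where $\lambda_n$ are its eigenvalues under $\nu$. The sequence of singular values is a 1-Lipschitz function from Hilbert–Schmidt operators to $\ell^2$ [3], so this quantity is 1-Lipschitz in the $L^2$ norm of the code. For $\bar{\boldsymbol\psi}$ it equals $\|\bar{\boldsymbol\psi}\|_2\ge3\sqrt m/4$. For $\boldsymbol\psi$ it is therefore at least $\sqrt m/2$. Hence, for $q<1$,
$$\mathbb E\operatorname{Tr}G_\nu^q\ge\tau^{q-1}m/4 .$$
Letting $t\to0$ gives
$$\delta_\nu\Big(1-\frac{\delta(d-k)}{2\gamma}\Big)\le\delta,$$
which rearranges to (10).

If $\alpha=1+2\gamma/d$, then (10) says $\alpha_\nu\le1+2\gamma/k$. For the reverse inequality, use the covering argument of Ref. [1]. Approximating $\boldsymbol\phi$ by a constant on each of $n$ cells gives $\sum_{i>n}\lambda_i\le Cn^{-2\gamma/k}$. Thus $\lambda_n\le C'n^{-1-2\gamma/k}$, uniformly in $\nu$. □

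## 3. What eigenspectra say about smoothness

### 3.1 Smoothness up to gain

**Example 3.** Take a Lipschitz code, and multiply the response of the whole population by a gain $g(s)\in[1,2]$. On any ensemble, the new covariance lies between the old one and four times the old one. No exponent changes, although $g$ may be discontinuous everywhere.

A converse to the bound must therefore allow for gains. We now show that nothing else is needed. Write $\|\boldsymbol\psi\|_\gamma$ for the sum of the supremum norm and the Hölder constant of order $\gamma$. Recall that a set has upper Minkowski dimension at most $k$ if it can be covered by $r^{-k-o(1)}$ balls of radius $r$ as $r\to0$.

**Theorem 5.** *For any code $\boldsymbol\phi$ and any $\gamma\in(0,1]$, the following are equivalent.*

*(a) For every real $k>0$, every stimulus distribution concentrated on a set of upper Minkowski dimension at most $k$ gives an exponent of at least $1+2\gamma/k$.*

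*(b) For every $\epsilon>0$ and all sufficiently small $r$, the responses to any cube of stimuli of side $r$ lie within $r^{\gamma-\epsilon}$ of a subspace of dimension at most $r^{-\epsilon}$.*

*(c) The code can be written as*
$$\boldsymbol\phi(s)=\sum_{i\ge1}g_i(s)\,\boldsymbol\psi_i(s),$$
*where the $g_i$ are scalar Borel functions with $|g_i|\le1$, and $\|\boldsymbol\psi_i\|_{\gamma'}$ decays faster than any power of $i$ for every $\gamma'<\gamma$.*

*Proof.* We may assume $\|\boldsymbol\phi\|\le1$.

*(a) implies (b).* Suppose (b) fails for some $\epsilon$. It then fails for all smaller values, so we may take $\epsilon<\gamma$. In a cube where it fails, we can choose $M=\lfloor r^{-\epsilon}\rfloor$ stimuli in turn, each giving a response more than $r^{\gamma-\epsilon}$ from the span of the previous ones.

The Gram matrix of these responses has determinant at least $r^{2(\gamma-\epsilon)M}$, and its eigenvalues $\mu_1\ge\dots\ge\mu_M$ are at most $M$. For $n=\lceil M/\log M\rceil$, the determinant is at most $M^n\mu_n^{M-n}$. So $\mu_n\ge r^{2(\gamma-\epsilon)+o(1)}$, and the uniform distribution on these stimuli has
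$$\lambda_n=\mu_n/M\ge n^{-1-2(\gamma-\epsilon)/\epsilon-o(1)}.$$

The failing cubes lie in a bounded region. We can therefore choose a sequence of them converging to a point $s_*$, with $r_j\le e^{-j^2}$ and $r_{j+1}\le r_j/2$, and with all cubes after the $j$th lying within $r_j$ of $s_*$. Mix their distributions with weights $2^{-j}$. Since $2^{-j}=r_j^{o(1)}$, the mixture has exponent at most $1+2(\gamma-\epsilon)/\epsilon$.

To cover the chosen stimuli at a scale $r\in[r_j,r_{j-1})$, use one ball for each of the $O(r^{-\epsilon})$ stimuli in the earlier cubes, and $O(1)$ balls for all the rest. Their upper Minkowski dimension is thus at most $\epsilon$, which contradicts (a) with $k=\epsilon$.

*(b) implies (c).* Let $\epsilon$ tend to zero slowly with the scale. We obtain, for each dyadic cube $Q$ of side $2^{-j}$, a subspace $U_Q$ of dimension at most $2^{o(j)}$ that approximates the responses on $Q$ to within $2^{-j(\gamma-o(1))}$. Both bounds are uniform in $Q$. We take $U_Q=0$ for the first few $j$, and for cubes on which $\boldsymbol\phi$ vanishes.

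Let $\boldsymbol\phi_j(s)$ be the projection of $\boldsymbol\phi(s)$ onto $U_Q$, for $s\in Q$. Then $\boldsymbol\phi=\sum_j(\boldsymbol\phi_j-\boldsymbol\phi_{j-1})$ uniformly. On $Q$, the $j$th difference has norm at most $b_j=2^{-j(\gamma-o(1))}$, and lies in the sum of the subspaces of $Q$ and its parent. Choose an orthonormal basis $\mathbf u_{Q,i}$ of this sum, padded with zeros to a common length $2^{o(j)}$.

Divide the cubes of side $2^{-j}$ into $2^d$ classes by the parity of their coordinates. Within a class, choose smooth bumps $\chi_Q\in[0,1]$ with disjoint supports, equal to 1 on $Q$ and with gradient $O(2^j)$. For each $j$, each $i$ and each class, define
$$\boldsymbol\psi=b_j\sum_Q\chi_Q\mathbf u_{Q,i},\qquad g=b_j^{-1}\sum_Q1_Q\,\langle\boldsymbol\phi_j-\boldsymbol\phi_{j-1},\mathbf u_{Q,i}\rangle,$$
with both sums over the class. Then $|g|\le1$, and the products $g\boldsymbol\psi$ sum to $\boldsymbol\phi$. Also $\|\boldsymbol\psi\|_{\gamma'}\le Cb_j2^{j\gamma'}$, which decays exponentially in $j$. There are only $2^{o(j)}$ terms up to level $j$, so listing the terms in order of level gives (c).

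*(c) implies (a).* Fix $k'>k$, $\gamma'<\gamma$ and $\epsilon>0$. For large $M$, divide the stimulus set into $M$ cells of diameter $O(M^{-1/k'})$. Discard the terms with $i>M^\epsilon$, and replace each remaining $\boldsymbol\psi_i$ by a constant on each cell.

Whatever the gains, the resulting responses span at most $n=\lceil M^{1+\epsilon}\rceil$ dimensions. They differ from $\boldsymbol\phi$ by $O(M^{-\gamma'/k'})$, so
$$n\lambda_{2n}\le\sum_{i>n}\lambda_i=O(M^{-2\gamma'/k'}).$$
The exponent is thus at least $1+2\gamma'/(k'(1+\epsilon))$. Letting $k'\to k$, $\gamma'\to\gamma$ and $\epsilon\to0$ gives (a). □

### 3.2 Implications for finite experiments

The results so far concern asymptotic exponents. The constraint that slices place on the full ensemble also has a form that holds for any number of cells and stimuli.

Let the stimulus consist of independent features $s_1,\dots,s_d$, discrete or continuous. Let $F(t)=\sum_n\min(\lambda_n,t)$ for the full ensemble. Let $F_i(t)$ be the same sum when only feature $i$ varies, averaged over the values of the other features.

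**Theorem 6.** *If $\|\boldsymbol\phi(s)\|\le1$ for all $s$, then for any $t_1,\dots,t_d>0$,*
$$F(t_1t_2\cdots t_d)\le4\sum_{i=1}^dF_i(t_i).$$

*Proof.* Write $F_i(t_i)=t_iN_i+\epsilon_i$, where $N_i$ is the mean number of eigenvalues above $t_i$. Let $\mathscr P_i$ project, on each slice along feature $i$, onto the kernel eigenfunctions with eigenvalue above $t_i$. Then $\|\boldsymbol\phi-\mathscr P_i\boldsymbol\phi\|_2^2=\epsilon_i$.

Put $\mathscr T=\mathscr P_1\cdots\mathscr P_d$. As in the quantum union bound [16], the two terms in
$$\boldsymbol\phi-\mathscr T\boldsymbol\phi=(\boldsymbol\phi-\mathscr P_1\boldsymbol\phi)+\mathscr P_1(\boldsymbol\phi-\mathscr P_2\cdots\mathscr P_d\boldsymbol\phi)$$
are orthogonal. By induction, $\|\boldsymbol\phi-\mathscr T\boldsymbol\phi\|_2^2\le\sum_i\epsilon_i$.

The kernel of $\mathscr T$ at $(s,s')$ is a product of $d$ slice kernels. The $i$th joins $s_i$ to $s_i'$, on the slice fixed by $s_1',\dots,s_{i-1}',s_{i+1},\dots,s_d$. By Bessel's inequality, its mean square over $s_i'$ is
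$$\sum_{\lambda_n>t_i}v_n(s_i)^2\le1/t_i .$$
Average the squared kernel of $\mathscr T$ over $s_d',\dots,s_2'$ in that order, and then over $s_1'$ and $s$. This bounds its squared Hilbert–Schmidt norm by $N_1/(t_2\cdots t_d)$.

We can therefore write $\mathscr T=\mathscr T_0+\mathscr T_1$, where $\mathscr T_0$ has rank $n\le4N_1/(t_2\cdots t_d)$ and $\mathscr T_1$ has operator norm at most $1/2$. The identity
$$\boldsymbol\phi=(1-\mathscr T_1)^{-1}\mathscr T_0\boldsymbol\phi+(1-\mathscr T_1)^{-1}(\boldsymbol\phi-\mathscr T\boldsymbol\phi)$$
approximates $\boldsymbol\phi$ in $n$ dimensions, with squared error at most $4\sum_i\epsilon_i$. Hence $F(t_1\cdots t_d)\le4t_1N_1+4\sum_i\epsilon_i$. □

Ref. [1] reported exponents of roughly 3.5, 1.65 and 1.5 for ensembles of dimension 1, 4 and 8. The corresponding values of $(k+2)(1-1/\alpha)$ are 2.1, 2.4 and 3.3, which increase from 2 as in (8). This comparison is only illustrative. Those ensembles were not families of parallel slices, the exponents were fitted over a finite range, and the estimation of cortical spectra from noisy responses has since been revisited [17].

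With these limits in mind, we return to the two opening questions. A Lipschitz population need not be adapted separately to each ensemble in order to lie on the bound for all of them. If it lies on the bound for the full ensemble, then so do the pooled spectra of the sub-ensembles covered by Corollary 1.1 and Theorem 4. Conversely, obeying the bound on every ensemble does imply smoothness of every order below 1, but only up to multiplicative gains, which no exponent can detect.
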